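# A Short Proof of the Halpern–Koller Theorem on Robust Probabilistic Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic inference procedure is *robust* if its conclusions about a space are unchanged when that space is linked to another by a constraint that says nothing new about it. Halpern and Koller proved that, under mild closure conditions on the spaces and knowledge bases it handles, a robust procedure is essentially entailment. We give a short proof of this theorem under the same hypotheses. The original proof uses many copies of the state space, a combinatorial set system, and an inductive coupling of measures. Ours uses one auxiliary finite space and an upper bound on the probability of one event. The same argument shows that such a procedure selects a dense subset of the measures satisfying the knowledge base.

## 1. Introduction

A probabilistic knowledge base rarely settles the probability of the event that we care about. Methods such as maximum entropy fill the gap by preferring some of the measures that the knowledge base allows, but their answers depend on the vocabulary in which the problem is posed. Could a better method avoid this dependence?

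Halpern and Koller (2004), henceforth HK, made the question precise. They call a procedure robust if enlarging the vocabulary, and adding a constraint with no new logical consequences in the old vocabulary, never changes its conclusions in the old vocabulary. Their main theorem (Theorem 3.4) says that, under mild closure conditions, a robust procedure can sharpen the entailed bounds on the probability of an event only by excluding the endpoints. The following example shows why.

**Example 1.1:** We know only that the probability of rain is at least 0.3, and our procedure concludes that it exceeds 0.4. Consider a lottery with ten tickets and one winner, about which we know nothing else. Pick a ticket $y$, and add the statement

> the probability that it rains and $y$ loses is at most 0.3.

The enlarged knowledge base says nothing new about the weather, because $y$ might be certain to win. It says nothing about the lottery, because the probability of rain might be exactly 0.3.

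By the first observation, a robust procedure still concludes that the probability of rain exceeds 0.4. It therefore concludes that $y$ wins with probability more than 0.1. By the second observation, it must reach this conclusion about the lottery from no information at all. It cannot do so for all ten tickets. ∎

Our proof is this example with the numbers replaced by letters. The added statement merely bounds the probability of one event, so HK's closure conditions guarantee that the procedure can handle it.

Section 2 recalls HK's framework. Section 3 states the theorem and a strengthening that follows from the same argument. Section 4 treats HK's two companion results on representation independence. Section 5 examines the hypotheses, Section 6 compares our proof with earlier work, and Section 7 concludes. The proofs, which use no results from HK, are in the appendix.

## 2. Probabilistic Inference

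The definitions in this and the next two sections are HK's. A *space* is a nonempty set $X$ with an algebra $\mathcal F_X$ of subsets, called *events*. Let $\Delta_X$ be the set of finitely additive probability measures on $\mathcal F_X$.

A *constraint*, or *knowledge base*, is an assertion about such a measure. We identify it with the set of measures that satisfy it. Thus $\mathit{true}$ is $\Delta_X$, and $KB$ *entails* $\theta$, written $KB\models\theta$, if $KB\subseteq\theta$. The language of constraints contains $\Pr(S)\ge q$ for every event $S$ and rational $q$, and is closed under Boolean operations.

**Definition 2.1:** An *inference procedure* on $X$ is a partial function $I_X$ on subsets of $\Delta_X$ such that, wherever it is defined, $I_X(A)\subseteq A$, and $I_X(A)$ is nonempty if $A$ is. We call the members of $I_X(A)$ the measures *selected* from $A$. We write $KB\mathrel{|\!\!\sim}_X\theta$ if $KB$ is in the domain of $I_X$ and $I_X(KB)\subseteq\theta$. For a collection $\mathcal X$ of spaces, an *$\mathcal X$-inference procedure* is a family $I=\{I_X:X\in\mathcal X\}$. ∎

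Throughout, we adopt HK's two standing assumptions on $\mathcal X$.

- If $X,Y\in\mathcal X$, then $X\times Y\in\mathcal X$, with the algebra generated by products of events.
- For each $n\ge2$, $\mathcal X$ contains an *$n$-point space*, that is, a set of size $n$ all of whose subsets are events.

If $Y$ is an $n$-point space, the product of $\mu\in\Delta_X$ and $\nu\in\Delta_Y$ is given by
$$(\mu\times\nu)(E)=\sum_{y\in Y}\nu(y)\,\mu(\{x:(x,y)\in E\}).$$
Its marginals are $\mu$ and $\nu$. We write $\delta_y$ for the point mass at $y$.

## 3. Robustness

A constraint on $\Delta_X$ or $\Delta_Y$ is read as a constraint on $\Delta_{X\times Y}$ by applying it to the corresponding marginal.

**Definition 3.1:** Let $KB$ be a constraint on $\Delta_X$. A constraint $\psi$ on $\Delta_{X\times Y}$ is *$X$-conservative over $KB$* if every measure in $KB$ is the $X$-marginal of a measure in $KB\wedge\psi$. The procedure $I$ is *robust* if, for all $X,Y\in\mathcal X$, all such $KB$ and $\psi$, and all constraints $\varphi$ on $\Delta_X$,
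$$KB\mathrel{|\!\!\sim}_X\varphi\quad\text{iff}\quad KB\wedge\psi\mathrel{|\!\!\sim}_{X\times Y}\varphi,$$
and likewise for the factor $Y$. ∎

HK write the condition for the first factor and apply it to any factor; Section 5 shows that their theorem requires this reading. We assume the equivalence only when both knowledge bases are in the domain of $I$, which can only strengthen our results.

**Definition 3.2:** $I_X$ is *essentially entailment for $KB$* if, for every event $S$ and all $\alpha,\beta$,
$$KB\mathrel{|\!\!\sim}_X\alpha<\Pr(S)<\beta\quad\text{implies}\quad KB\models\alpha\le\Pr(S)\le\beta.$$
It is *essentially entailment* if this holds for every $KB$ in its domain. ∎

Since procedures are partial, the theorem needs conditions on their domains. HK impose three, for all $X,Y\in\mathcal X$.

- **DI1.** The domain of $I_X$ contains $\alpha\le\Pr(S)\le\beta$, for every event $S$ and all reals $\alpha,\beta$.
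- **DI2.** The domain of $I_{X\times Y}$ contains every knowledge base in the domain of $I_X$.
- **DI3.** The domain of $I_X$ is closed under conjunction.

**Theorem 3.3 (HK, Theorem 3.4):** *Let $I$ be a robust $\mathcal X$-inference procedure satisfying DI1–DI3. Then every $I_X$ is essentially entailment.*

**Proof:** In Appendix A.1. ∎

Essential entailment concerns one event at a time, and only the extremes of its probability. By bounding several events at once, we find that the selected measures are dense in the knowledge base, in the following sense.

**Proposition 3.4:** *Let $I$ be robust and satisfy DI1–DI3. Let $KB$ be in the domain of $I_X$, and let $\mu\in KB$. For all events $S_1,\dots,S_k$ and all $\varepsilon>0$, some $\mu'\in I_X(KB)$ satisfies $|\mu'(S_i)-\mu(S_i)|<\varepsilon$ for every $i$.*

**Proof:** In Appendix A.1. ∎

## 4. Representation Independence

HK prove two further impossibility results, for a second notion of invariance. They are not needed for Theorem 3.3, but a lottery gives compact proofs of them too.

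**Definition 4.1:** A *faithful embedding* of $X$ in $Z$ is a map $f:\mathcal F_X\to\mathcal F_Z$ that preserves unions and complements, and for which $S\subseteq T$ iff $f(S)\subseteq f(T)$. It translates a constraint $\theta$ to $f^*(\theta)=\{\rho\in\Delta_Z:\rho\circ f\in\theta\}$. The procedure $I$ is *representation independent* if, for every faithful embedding $f$ between spaces $X,Z\in\mathcal X$ and all $KB$ and $\theta$,
$$KB\mathrel{|\!\!\sim}_X\theta\quad\text{iff}\quad f^*(KB)\mathrel{|\!\!\sim}_Z f^*(\theta).$$
As in HK, this includes the requirement that $f^*$ preserve membership in the domain. ∎

A knowledge base is *objective* if it has the form $\Pr(T)=1$.

**Theorem 4.2 (HK, Theorem 4.11):** *Let $I$ be representation independent. Then each $I_X$ is essentially entailment for every objective knowledge base in its domain.*

**Proof:** In Appendix A.2. ∎

Say that $I$ enforces *minimal default independence* if, for all $X,Y\in\mathcal X$, all $KB$ in the domain of $I_X$, and all $S\in\mathcal F_X$ and $T\in\mathcal F_Y$,
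$$KB\mathrel{|\!\!\sim}_{X\times Y}\Pr(S\times T)=\Pr(S\times Y)\Pr(X\times T).$$

**Theorem 4.3 (HK, Theorem 4.16):** *No representation-independent procedure satisfying DI1 enforces minimal default independence.*

**Proof:** In Appendix A.2. ∎

## 5. Discussion

Our proof applies robustness once to each factor of $X\times Y$. This is not an extra hypothesis. HK's proof applies it to each of $n$ copies of $X$ in a product, and the proof of their Theorem 4.10 applies it to both factors of $X\times Y$. In fact, the theorem is false if only the first factor is allowed.

**Example 5.1:** Let $\mathcal X$ consist of the spaces $\{1,\dots,n\}$, for $n\ge2$, and their iterated ordered products. Call a measure *balanced* if its marginal on the leftmost coordinate is uniform. From any set $A$, select the balanced measures if there are any, and all of $A$ otherwise. This procedure is total, so DI1–DI3 hold.

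A measure on $X\times Y$ is balanced iff its $X$-marginal is. Hence selection commutes with taking $X$-marginals, which gives robustness for the first factor. Yet on $\{1,2\}$ the procedure infers $1/3<\Pr(\{1\})<2/3$ from $\mathit{true}$. ∎

With robustness required only within the domain, we also cannot drop the word "essentially".

**Example 5.2:** On finite spaces, let the domain consist of the convex sets of measures, and select the relative interior. Clearly DI1–DI3 hold. In finite dimensions, a nonempty convex set has nonempty relative interior, and a linear map carries the relative interior of a convex set onto that of its image (Rockafellar, 1970, Theorems 6.2 and 6.6). Since marginalization is linear, this is a robust inference procedure. On $\{1,2\}$ it infers $0<\Pr(\{1\})<1$ from $\mathit{true}$, which entailment does not. ∎

## 6. Related Work

The only earlier proof of Theorem 3.3 that we know is HK's (their Appendix A.2). It starts as ours does, with an inferred bound $\Pr(S)>\alpha$ and a permitted value $\gamma<\alpha$. It then proceeds in four steps.

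1. Choose integers with $\gamma<(d-1)/(n-1)<d/n<\alpha$.
2. Build $n$ overlapping events in the space of $d$-tuples of distinct elements of $\{1,\dots,n\}$, and count their sizes and pairwise intersections.
3. Adjoin $n$ two-point spaces to adjust the probabilities of these events, and $n$ copies of $X$, with the $i$th copy of $S$ constrained to coincide with the $i$th adjusted event.
4. Prove conservativity over each copy of $X$ by induction, using a coupling lemma.

We keep HK's plan of transferring a lower bound to a finite space where counting refutes it, but need none of these steps. Because our link is an inequality rather than an equivalence of events, product measures witness conservativity, and nothing has to be adjusted or coupled. Because it leaves the finite space unconstrained, single points replace the set system, and one copy of $X$ suffices.

Two other ingredients have precedents. HK use product measures to show conservativity over both factors in proving their Theorem 4.10. The observation that $n$ disjoint events cannot all have probability above $1/n$ drives their proofs of Theorems 4.2 and 4.3. Our proofs of those two results follow their idea, and contribute only an explicit formula for the embeddings. Similar refinement arguments underlie Paris's (1994) result that no single-valued inference process satisfies his atomicity principle, and Walley's (1991) case for modelling ignorance by vacuous probabilities; see also de Cooman and Miranda (2007).

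The conference version of HK (Halpern & Koller, 1995) claimed essential entailment from representation independence together with a weak irrelevance property. As HK report, Jaeger (1996) refuted that claim, and the journal version assumes robustness instead. Jaeger (1998) studies nontrivial representation-independent procedures further. More recently, Trésor, van de Laar, and de Vries (2026) use a different notion of invariance under reformulation to characterize inference by divergence minimization.

## 7. Conclusions

Under DI1–DI3, a robust procedure that raises a lower bound by any positive amount must give at least that much probability to every ticket in a lottery of arbitrary size. This one observation proves HK's theorem. The only link between vocabularies that it needs is an upper bound on the probability of a conjunction. Any weakening of robustness that is to escape the theorem must therefore give up invariance under some links of this simple form.

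## Appendix A. Proofs

### A.1 Proofs for Section 3

**Theorem 3.3:** *Let $I$ be a robust $\mathcal X$-inference procedure satisfying DI1–DI3. Then every $I_X$ is essentially entailment.*

**Proof:** Suppose that $KB\mathrel{|\!\!\sim}_X\alpha<\Pr(S)<\beta$, but $\mu(S)\notin[\alpha,\beta]$ for some $\mu\in KB$. Replacing $(S,\alpha,\beta)$ by $(X\setminus S,\,1-\beta,\,1-\alpha)$ if necessary, we may assume that $\mu(S)<\alpha$. Choose a rational $\gamma$ and an integer $n\ge2$ with $\mu(S)\le\gamma\le\alpha-1/n$.

Let $Y\in\mathcal X$ be an $n$-point space. By DI1, $\mathit{true}$ is in the domain of $I_Y$. Pick $\nu\in I_Y(\mathit{true})$ and a point $y$ with $\nu(y)\le1/n$. Let $\sigma$ be the constraint
$$KB\ \wedge\ \Pr\big(S\times(Y\setminus\{y\})\big)\le\gamma.$$
By DI1–DI3, $\sigma$ is in the domain of $I_{X\times Y}$. Moreover:

- (a) $\sigma$ is $X$-conservative over $KB$, since $\mu'\times\delta_y\in\sigma$ for every $\mu'\in KB$.
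- (b) $\sigma$ is $Y$-conservative over $\mathit{true}$, since $\mu\times\nu'\in\sigma$ for every $\nu'\in\Delta_Y$.

By (a) and robustness, every $\rho\in I_{X\times Y}(\sigma)$ has $\rho(S\times Y)>\alpha$, and hence
$$\rho(X\times\{y\})\ \ge\ \rho(S\times Y)-\rho\big(S\times(Y\setminus\{y\})\big)\ >\ \alpha-\gamma\ \ge\ 1/n.$$
By (b) and robustness, $\mathit{true}\mathrel{|\!\!\sim}_Y\Pr(\{y\})>1/n$. This contradicts $\nu(y)\le1/n$. ∎

HK remark that closure under products alone suffices for their results. The same is true of this proof. Both $S$ and its complement are nonempty, since $\mu$ and any selected measure disagree on $S$. So for large $m$, the space $Y=X^m$ has a partition into $n$ nonempty events. Use a cell of $\nu$-measure at most $1/n$ in place of $\{y\}$, and a point mass in that cell in place of $\delta_y$.

**Proposition 3.4:** *Let $I$ be robust and satisfy DI1–DI3. Let $KB$ be in the domain of $I_X$, and let $\mu\in KB$. For all events $S_1,\dots,S_k$ and all $\varepsilon>0$, some $\mu'\in I_X(KB)$ satisfies $|\mu'(S_i)-\mu(S_i)|<\varepsilon$ for every $i$.*

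**Proof:** We may assume that the list of events is closed under complementation. Choose $n\ge2$ and rationals $\gamma_i$ with $\mu(S_i)\le\gamma_i<\mu(S_i)+\varepsilon-1/n$. If the claim fails, then every selected measure exceeds $\mu$ by at least $\varepsilon$ on some $S_i$, so
$$KB\mathrel{|\!\!\sim}_X\bigvee_i\ \Pr(S_i)>\gamma_i+1/n.$$
Take $Y$, $\nu$, and $y$ as in the proof of Theorem 3.3, and let $\sigma$ be
$$KB\wedge\bigwedge_i\ \Pr\big(S_i\times(Y\setminus\{y\})\big)\le\gamma_i.$$
This is in the domain by DI1–DI3, and (a) and (b) hold with the same witnesses. By (a) and robustness, each $\rho$ selected from $\sigma$ has $\rho(S_i\times Y)>\gamma_i+1/n$ for some $i$, so $\rho(X\times\{y\})>1/n$. By (b) and robustness, $\nu(y)>1/n$, a contradiction. ∎

### A.2 Proofs for Section 4

Both theorems follow from one lemma. A map is *measurable* if preimages of events are events.

**Lemma A.1:** *Let $I$ be representation independent, and let $KB$ be a satisfiable constraint on $\Delta_X$ of the form $\Pr(T)=c$. Let $S$ be an event, and suppose that some measurable $r:X\to X$ has $r^{-1}(T)=T$ and $r^{-1}(S)=\emptyset$. Then there is no $n\ge2$ for which $KB\mathrel{|\!\!\sim}_X\Pr(S)>1/n$.*

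**Proof:** Suppose that there is such an $n$, and let $Y\in\mathcal X$ be an $n$-point space. For $y\in Y$ and $A\in\mathcal F_X$, put
$$f_y(A)=(A\times\{y\})\ \cup\ \big(r^{-1}(A)\times(Y\setminus\{y\})\big).$$
This map preserves unions and complements. It is faithful because the section of $f_y(A)$ at $y$ is $A$. Also, $f_y(T)=T\times Y$ and $f_y(S)=S\times\{y\}$. Representation independence therefore gives
$$\Pr(T\times Y)=c\ \mathrel{|\!\!\sim}_{X\times Y}\ \Pr(S\times\{y\})>1/n\qquad\text{for every }y\in Y.$$
The knowledge base on the left does not depend on $y$, and it contains $\mu\times\delta_y$ for any $\mu\in KB$. So some measure is selected from it. That measure gives probability more than $1/n$ to each of $n$ disjoint events, which is impossible. ∎

**Theorem 4.2:** *Let $I$ be representation independent. Then each $I_X$ is essentially entailment for every objective knowledge base in its domain.*

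**Proof:** Let $KB$ be $\Pr(T)=1$. Suppose that $KB\mathrel{|\!\!\sim}_X\alpha<\Pr(S)<\beta$, but $\mu(S)\notin[\alpha,\beta]$ for some $\mu\in KB$. As before, we may assume that $\mu(S)<\alpha$, so $\alpha>0$. Since some measure is selected, $\alpha<1$. Thus $\mu(T\setminus S)>0$, and we can pick $x_0\in T\setminus S$.

Let $r$ send every point of $T$ to $x_0$ and fix all other points. Then $r$ is measurable, $r^{-1}(T)=T$, and $r^{-1}(S\cap T)=\emptyset$. But $KB\mathrel{|\!\!\sim}_X\Pr(S\cap T)>1/n$ whenever $1/n\le\alpha$, contradicting Lemma A.1. ∎

**Theorem 4.3:** *No representation-independent procedure satisfying DI1 enforces minimal default independence.*

**Proof:** Suppose that $I$ does, and let $B=\{0,1\}$ be a two-point space in $\mathcal X$. By DI1, $\Pr(\{0\})=1/2$ is in the domain of $I_B$. On $B\times B$, this constraint reads $\Pr(T)=1/2$, where $T=\{0\}\times B$. By minimal default independence, every measure $\rho$ selected from it gives the diagonal $S=\{(0,0),(1,1)\}$ probability
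$$\tfrac12\rho(B\times\{0\})+\tfrac12\rho(B\times\{1\})=\tfrac12.$$
The map $r(a,b)=(a,1-a)$ has $r^{-1}(T)=T$ and $r^{-1}(S)=\emptyset$. This contradicts Lemma A.1 with $n=3$. ∎
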